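# Limit profile and dependence on the horizon in the strong propagation of chaos for Moran approximations of Feynman-Kac formulae

Claude

*Autonomous unpublished manuscript*

## Abstract

Del Moral and Miclo proved that the trajectories on $[0,T]$ of $n$ particles of the Moran system of size $N$ are within total variation distance $O(n^2/N)$ of independent copies of the nonlinear process. We find the asymptotic value of this distance. For a potential with values in $[0,u]$, an arbitrary measurable state space and a fixed $T$, it is $1-\exp(-\kappa_Tn^2/N)+o(n^2/N)$ as $n\to\infty$, where $\kappa_T\ge0$ is a constant. For diffusions with positive transition densities, $\kappa_T$ is the logarithm of the Feynman-Kac normalizing constant. We also answer their question about the dependence on $T$. The distance never exceeds $500(e^{uT}-1)n^2/N$, which in this generality is optimal up to the numerical factor, and the bound becomes linear in $T$ when the normalized semigroup is uniformly stable. For uniformly mixing càdlàg motions with atomless marginals, the limit profile holds with an error $o(n^2T/N)$, uniformly in $T\ge1$.

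## 1 Introduction

This article determines how far the trajectories of a block of Moran particles are from independent copies of their limit process, in terms of the size of the block, the size of the population and the time horizon.

Let $X$ be a Markov process on a measurable space $E$, with initial law $\eta_0$, and let $U$ be a potential satisfying $0\le U\le u$ on $[0,T]\times E$. The normalized Feynman-Kac formulae are

$$
\eta_t(\varphi)=\frac1{Z_t}\,\mathbb E\Big[\varphi(X_t)\,e^{\int_0^tU_s(X_s)\,ds}\Big],\qquad Z_t=\mathbb E\Big[e^{\int_0^tU_s(X_s)\,ds}\Big].\tag{1}
$$

They are approximated by $N$ particles $\xi^1,\dots,\xi^N$ which move independently like $X$, except that particle $i$ jumps onto particle $j$ at rate $U_t(\xi^j_t)/N$. For large $N$ a given particle behaves like the nonlinear process, which moves like $X$ and jumps to $dy$ at rate $U_t(y)\eta_t(dy)$. Let $\mathbb P^{N,n}$ be the law on $[0,T]$ of the first $n$ trajectories and $\bar{\mathbb P}$ that of the nonlinear process. We study

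$$
\Delta_{N,n}(T)=\tfrac12\big\|\mathbb P^{N,n}-\bar{\mathbb P}^{\otimes n}\big\|_{\rm tv}\in[0,1].
$$

The main result of Del Moral and Miclo [4, theorem 4.2] is that $\limsup_{n^2/N\to0}(N/n^2)\,2\Delta_{N,n}(T)\le C_T$, where $C_T$ grows like $(uT)^3e^{uT}$. They give no lower bound, and they ask whether the dependence on $T$ can be improved.

Our first result replaces this inequality by an asymptotic equality, under the same hypotheses. There is a constant $\kappa_T\ge0$ such that, uniformly in $N\ge n$,

$$
\Delta_{N,n}(T)=1-e^{-\kappa_Tn^2/N}+o(n^2/N)\qquad\text{as } n\to\infty .
$$

So whenever $\kappa_T>0$, chaos propagates if and only if $n=o(\sqrt N)$. For a diffusion with positive transition densities $\kappa_T=\log Z_T$, and the profile is $1-Z_T^{-n^2/N}$. For càdlàg paths on a countable discrete space $\kappa_T=0$.

Next we treat the horizon. For all $n$, $N$ and $T$, we have $\Delta_{N,n}(T)\le500(e^{uT}-1)n^2/N$, and only the numerical factor can be improved without further hypotheses. If the normalized semigroup forgets its initial condition at a uniform integrable rate, the coefficient is linear in $T$. Finally, for a class of motions which includes Brownian motion on a compact connected manifold, the profile $1-Z_T^{-n^2/N}$ holds with an error $o(n^2T/N)$, uniformly in $T\ge1$.

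The order $n^2/N$ on path space goes back to the interaction graphs of Graham and Méléard [8]. The closest work to our section 3 is that of Rubenthaler [14], who expands the law of a block of fixed size according to the number of loops of these graphs. Expansions in $1/N$ for Feynman-Kac models are given in [3], [5] and [6], and upper bounds for growing blocks at a fixed time in [12]. To our knowledge the distance itself has not been computed when $n^2/N$ stays away from zero. The mechanism resembles the birthday problem behind the finite de Finetti theorem of Diaconis and Freedman [7]. It shows that the rate $n/N$ found by Lacker [10] for interacting diffusions does not extend to Moran systems in general.

Time uniform estimates under stability assumptions were proved by Rousset [13], Arnaudon and Del Moral [1], Cloez and Corujo [2], and Journel and Rousset [9]. These works concern the population at one time, or its ancestral lines. They do not control $\Delta_{N,n}(T)$, because a trajectory also records all the lineages that the particle has left. The estimate of [8] is quoted in [14, section 2.1] with a coefficient of $n^2/N$ that is quadratic in $T$ for arbitrary bounded jump rates. That form is incompatible with example 3.4 below, and we do not use it.

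The next section gives the setting and two lemmas. In section 3 we use interaction graphs to show that the block consists, up to a small error, of independent particles and a Poisson number of dependent pairs. In section 4 we adapt the backward error method of [1] and [9] to functionals of the trajectories, in a form which needs no generator for $X$.

## 2 The setting

We write $\|\mu\|$ for the total variation mass of a signed measure. For probabilities we put $d(\mu,\mu')=\frac12\|\mu-\mu'\|=\|(\mu-\mu')_+\|$. The normalization of a positive measure is $\hat\mu=\mu/\mu(1)$.

### 2.1 Hypotheses

The framework is that of [4, section 2.1]. The space $(E,\mathcal E)$ is only measurable. The set $\mathbb M$ of admissible paths is stable under concatenation, and $(t,w)\mapsto w_t$ is measurable for the $\sigma$-field generated by the coordinates. The process $X$ is given by a Markovian family $(\mathbb P_{t,x})$ on $\mathbb M$, measurable in $(t,x)$. The potential $U$ is measurable and nonnegative, and $u>0$ bounds it on $[0,T]\times E$.

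Let $P_{s,t}$ be the transition kernels, and let

$$
Q_{s,t}(\varphi)(x)=\mathbb E_{s,x}\big[\varphi(X_t)e^{\int_s^tU_v(X_v)dv}\big].
$$

We denote by $\hat Q_{s,t}(x,\cdot)$ the normalization of $Q_{s,t}(x,\cdot)$. Differentiation in $t$ gives

$$
\log Z_T=\int_0^T\eta_t(U_t)\,dt,\qquad \log Q_{s,t}(1)(x)=\int_s^t\hat Q_{s,v}(U_v)(x)\,dv.\tag{2}
$$

The following conditions are assumed only where they are mentioned.

**(P)** *$E$ is Polish, $\mathcal E$ is its Borel $\sigma$-field, and $\mathbb M$ is the set of càdlàg paths.*

**(S)** *$U\le u$ on $\mathbb R_+\times E$, and there is a measurable $\beta:\mathbb R_+\to[0,1]$, with $\alpha=u\int_0^\infty\beta(t)dt<\infty$, such that $d(\hat Q_{s,t}(x,\cdot),\hat Q_{s,t}(y,\cdot))\le\beta(t-s)$ for all $s\le t$ and all $x,y$.*

**(M)** *$U\le u$ on $\mathbb R_+\times E$, and for each $0<h\le1$ there is $c_h<\infty$ such that $P_{s,s+h}(x,\cdot)\le c_hP_{s,s+h}(y,\cdot)$ for all $s,x,y$.*

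By (2), condition (S) implies

$$
Q_{s,t}(1)(x)\le e^\alpha\, Q_{s,t}(1)(y).\tag{3}
$$

Under (M) we have $Q_{s,s+h}(x,\cdot)\le c_he^{uh}Q_{s,s+h}(y,\cdot)$. Hence, with $C_h=c_h^2e^{2uh}$,

$$
\hat Q_{s,t}(x,\cdot)\le C_h\,\hat Q_{s,t}(y,\cdot)\qquad\text{for } t\ge s+h.\tag{4}
$$

Condition (M) also implies (S), with $\beta(t)=(1-1/C_1)^{\lfloor t\rfloor}$, by a classical argument. Indeed $\hat Q_{s,t}$ is the product of the Markov kernels

$$
\frac{Q_{s+k,s+k+1}(x,dy)\,Q_{s+k+1,t}(1)(y)}{Q_{s+k,t}(1)(x)},\qquad 0\le k<\lfloor t-s\rfloor,
$$

followed by one more Markov kernel, and the rows of each displayed kernel are comparable within the factor $C_1$.

### 2.2 The particle system and the selections inside the block

The particles start by following independent paths of law $\mathbb P_{\eta_0}=\int\eta_0(dx)\mathbb P_{0,x}$. For each ordered pair $(i,j)$, a selection occurs at rate $U_t(\xi^j_t)/N$, and particle $i$ then follows a new path drawn from $\mathbb P_{t,\xi^j_t}$. The nonlinear process is built in the same way, and its law at time $t$ is $\eta_t$ [4, proposition 4.1].

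We call the first $n$ particles *tagged*. Each of them is selected at rate at most $u$. So $\mathbb P^{N,n}$ and $\bar{\mathbb P}^{\otimes n}$ both dominate $e^{-nuT}\mathbb P_{\eta_0}^{\otimes n}$ on $[0,T]$, and

$$
\Delta_{N,n}(T)\le nuT.\tag{5}
$$

A selection is *internal* if it involves two distinct tagged particles. Let $\tilde\xi$ be the system in which the internal selections are suppressed, and let $\tilde{\mathbb P}$ be the law of its tagged trajectories. Put

$$
A(\omega)=\frac{n-1}N\sum_{i\le n}\int_0^TU_t(\omega^i_t)\,dt.
$$

**Lemma 2.1** *We have $\mathbb P^{N,n}\ge e^{-A}\tilde{\mathbb P}$, and hence $d(\mathbb P^{N,n},\tilde{\mathbb P})\le uTn^2/N$. If (P) holds and $\eta_t$ has no atom for $0<t\le T$, then*

$$
\Delta_{N,n}(T)=\big\|(\bar{\mathbb P}^{\otimes n}-e^{-A}\tilde{\mathbb P})_+\big\|\ \ge\ 1-\exp\Big(-\frac{n(n-1)}N\,T\inf U\Big).
$$

**Proof:**

The quantity $A$ is the integrated rate of the internal selections. Thus $\mathbb P^{N,n}=e^{-A}\tilde{\mathbb P}+R$, where $R$ is the contribution of the event that at least one of them occurs. This gives the first assertion. The second follows once we know that $R$ is singular with respect to $\bar{\mathbb P}^{\otimes n}$.

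Let $\mathcal N$ be the set of $\omega$ such that, for some $i\ne j$, either $\omega^i_{t-}\ne\omega^i_t=\omega^j_t$ for some $t\in\,]0,T]$, or $\omega^i_t=\omega^j_t$ on a set of times of positive Lebesgue measure. The path $\omega^i$ has countably many jumps, so conditioning on it shows that $\bar{\mathbb P}^{\otimes n}(\mathcal N)=0$.

Outside $\mathcal N$, an internal selection can only occur at a time when $\xi^i_{t-}=\xi^j_t$. The number of such selections has a compensator bounded by $\frac uN\sum_{i\ne j\le n}\int\mathbf 1_{\{\xi^i_t=\xi^j_t\}}dt$, which vanishes outside $\mathcal N$. A counting process is a.s. zero on the event where its compensator is zero. So $R$ is carried by $\mathcal N$. ∎

### 2.3 Perturbations of a Poisson intensity

Let $\nu$ be a finite measure on a measurable space, and let $f$ be a bounded measurable function of finite point configurations. The expectation of $f$ for the Poisson process of intensity $\nu$ is

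$$
\Psi_f(\nu)=e^{-\nu(1)}\sum_{k\ge0}\frac{\nu^{\otimes k}(f)}{k!}.
$$

This series is smooth in $\nu$ for the total variation norm. We write $D_zf=f(\cdot+\delta_z)-f$. The derivative formulae below are well known, see [11].

**Lemma 2.2** *We have $\Psi_f'(\nu)[\rho]=\int\Psi_{D_zf}(\nu)\,\rho(dz)$. If $0\le f\le1$, then*

$$
|\Psi_f'(\nu)[\rho]|\le\|\rho\|,\qquad|\Psi_f''(\nu)[\rho,\rho']|\le2\|\rho\|\,\|\rho'\|.\tag{6}
$$

*If moreover $|\rho|\le c\,\nu$, then*

$$
|\Psi_f'(\nu)[\rho]|\le\sqrt{c\|\rho\|},\qquad|\Psi_f''(\nu)[\rho,\rho']|\le\sqrt{c\|\rho\|}\;\|\rho'\|.\tag{7}
$$

**Proof:**

Termwise differentiation gives the first formula, and then $\Psi_f''(\nu)[\rho,\rho']=\int\Psi'_{D_zf}(\nu)[\rho]\,\rho'(dz)$. Since $|D_zf|\le1$ and $|D_{z'}D_zf|\le2$, we get (6).

If $\rho=\chi\nu$, the same differentiation gives $\Psi_f'(\nu)[\rho]=\mathbb E[f(\Pi)(\Pi(\chi)-\nu(\chi))]$, where $\Pi$ is the Poisson process. The variance of $\Pi(\chi)$ is $\nu(\chi^2)\le c\|\rho\|$. The Cauchy-Schwarz inequality, applied to $f$ and to $D_zf$, yields (7). ∎

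## 3 The limit profile

In this section $T>0$ is fixed, and $C$ denotes constants which depend only on $uT$. The following theorem needs none of (P), (S) and (M).

**Theorem 3.1** *There exist a constant $\kappa_T\ge0$ and a sequence $\varepsilon_T(n)$ tending to $0$, both depending on the model, such that for all $2\le n\le N$,*

$$
\Big|\Delta_{N,n}(T)-\big(1-e^{-\kappa_Tn^2/N}\big)\Big|\le\varepsilon_T(n)\,\frac{n^2}N.
$$

*In particular, as $n$ and $N$ tend to infinity:*

- *if $n^2/N\to0$, then $(N/n^2)\Delta_{N,n}(T)\to\kappa_T$;*
- *if $n^2/N\to\lambda<\infty$, then $\Delta_{N,n}(T)\to1-e^{-\lambda\kappa_T}$;*
- *if $n^2/N\to\infty$ and $\kappa_T>0$, then $\Delta_{N,n}(T)\to1$.*

The constant is defined in (11) and studied in subsection 3.4.

### 3.1 Interaction graphs

We use the backward exploration of [8] and [14]. For each ordered pair $(i,j)$, draw arrows from $j$ to $i$ at the times of a Poisson process of rate $u/N$. An arrow at time $t$ proposes the position $\xi^j_t$ to particle $i$, and it is accepted with probability $U_t(\xi^j_t)/u$.

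Start from the tagged particles at time $T$ and go backward. Each particle that has been found is represented by a *line* running down to time $0$. The first $n$ lines are the *roots*. An arrow pointing to a line creates a new line if it comes from a particle not yet found. Otherwise we call it a *link*.

The result is a forest $\tau$ of $n$ trees, together with links $l_1,\dots,l_k$. For such a graph, let $\mathcal K(\tau,l_1,\dots,l_k)$ be the law of the root trajectories when the lines start independently from $\eta_0$, move like $X$, and obey the arrows. Then $\mathbb P^{N,n}=\int\mathcal K\,d\mathbb G$, where $\mathbb G$ is the law of the graph.

Let $m_t$ be the number of lines at time $t$. When there are $m$ lines, each receives a new line at rate $u(1-m/N)$, and each of the $m^2$ ordered pairs of lines receives a link at rate $u/N$. The total rate is $um$. This is also the total rate under the law $\mathbb Y$ of $n$ independent Yule trees, in which each line receives new lines at rate $u$. Comparing the densities of the two jump processes gives

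$$
\mathbb G(d\tau,dl_1,\dots,dl_k)=W(\tau)\,\mathbb Y(d\tau)\,\frac{\ell_\tau(dl_1)\cdots\ell_\tau(dl_k)}{N^k\,k!},\qquad W(\tau)=\prod_{m=n}^{m_0-1}\Big(1-\frac mN\Big)_+.\tag{8}
$$

Here $\ell_\tau$ is $u\,dt$ times the counting measure on the ordered pairs of lines present at time $t$.

The graph can also be realized inside a larger one. Take a forest of law $\mathbb Y$, with Poisson links of intensity $\ell_\tau/N$. Go backward, and suppose that $m$ lines have been kept. Erase a new line attached to one of them with probability $m/N$, together with its subtree and the links that meet it. What remains has law $\mathbb G$.

Without links we recover the Boltzmann tree representation of [8]:

$$
\int\mathcal K(\tau)\,\mathbb Y(d\tau)=\bar{\mathbb P}^{\otimes n}.\tag{9}
$$

To check this in our setting, let $\rho_t$ be the law at time $t$ of the root of one Yule tree. By the branching property, the root moves like $X$ and jumps with intensity $U_t\rho_t$. If $\rho=\eta$ on $[0,s]$, then (6) gives $\|\rho_t-\eta_t\|\le2u(t-s)\sup_{v\le t}\|\rho_v-\eta_v\|$ for $t\ge s$. Proceeding by steps of length $1/(4u)$, we get $\rho=\eta$, and (9) follows.

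### 3.2 A Poisson number of dependent pairs

Take $n=2$ for a moment, and define a symmetric measure on pairs of trajectories by

$$
B=\int\mathbb Y(d\tau)\int_{\{l\text{ joins the two trees}\}}\mathcal K(\tau,l)\,\ell_\tau(dl).
$$

Its mass is $B(1)=2u\int_0^Te^{2u(T-t)}dt=e^{2uT}-1$.

We return to a general $n$. Let $\pi$ be a symmetric probability on pairs of trajectories. For $2k\le n$, let $\mathbb S_k[\pi]$ be the law obtained from $\pi^{\otimes k}\otimes\bar{\mathbb P}^{\otimes(n-2k)}$ by a uniform random permutation of the $n$ coordinates. For $2k>n$, put $\mathbb S_k[\pi]=\bar{\mathbb P}^{\otimes n}$. Finally set

$$
\Lambda=\binom n2\frac{B(1)}N,\qquad\mathbb Q=\sum_{k\ge0}e^{-\Lambda}\frac{\Lambda^k}{k!}\,\mathbb S_k[\hat B].
$$

This law describes the block as long as $n=o(N^{2/3})$.

**Proposition 3.2** *For all $2\le n\le N$, we have $d(\mathbb P^{N,n},\mathbb Q)\le Cn^{3/2}/N$.*

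**Proof:**

Call a graph *simple* if each link joins two distinct trees and no tree meets two links. Let $\mathbb G^\circ$ be the measure (8), restricted to simple graphs and with $W$ replaced by $e^{-\Lambda}$.

The kernel $\mathcal K$ factorizes over connected components, and there are at most $\binom n2^k/k!$ ways to choose $k$ disjoint pairs of trees. So (9) gives $\int\mathcal K\,d\mathbb G^\circ\le\mathbb Q$, and

$$
d(\mathbb P^{N,n},\mathbb Q)\le\|(\mathbb G-\mathbb G^\circ)_+\|\le\mathbb G[\text{not simple}]+\mathbb G\big[(1-e^{-\Lambda}/W)_+\big].\tag{10}
$$

We bound both terms through the larger graph. The sizes of its trees are independent geometric variables of mean $e^{uT}$. In this graph the expected number of links lying inside a single tree is at most $Cn/N$. The expected number of pairs of links meeting a common tree is at most $Cn^3/N^2$. The first term of (10) is bounded by the sum of these two quantities.

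For the second term, put $\bar m=ne^{uT}$, so that $n(n-1)e^{2uT}\le\bar m(\bar m-1)$. Then

$$
1-\frac{e^{-\Lambda}}W\le\Lambda+\log W\le\frac{n(n-1)e^{2uT}-m_0(m_0-1)}{2N}\le\frac{\bar m\,(\bar m-m_0)_+}N.
$$

Let $m_0'$ be the number of lines of the larger graph. It has mean $\bar m$ and variance at most $Cn$. Erasures occur at rate $um_t^2/N$, and each removes a subtree of mean size at most $e^{uT}$. Hence $\mathbb E[m_0'-m_0]\le Cn^2/N$, and

$$
\mathbb E[(\bar m-m_0)_+]\le C\big(\sqrt n+n^2/N\big).
$$

So (10) is at most $C(x+x^2)$, with $x=n^{3/2}/N$. Since $d\le1$, the proposition follows. ∎

### 3.3 Proof of theorem 3.1

Let $B=B_a+B_s$ be the Lebesgue decomposition of $B$ with respect to $\bar{\mathbb P}^{\otimes2}$, where $B_s$ is the singular part. Both parts are symmetric. We define

$$
\kappa_T=\tfrac12\,B_s(1).\tag{11}
$$

Let $\pi=\hat B_a$, or $\pi=\bar{\mathbb P}^{\otimes2}$ if $B_a=0$, and let $g$ be a symmetric density of $\pi$ with respect to $\bar{\mathbb P}^{\otimes2}$.

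We first show that a few pairs of law $\pi$ cannot be detected in a large block. For $m\ge2$, put

$$
\delta_m=\int\Big|\binom m2^{-1}\sum_{i<j\le m}g(\omega^i,\omega^j)-1\Big|\,\bar{\mathbb P}^{\otimes m}(d\omega).
$$

Truncate $g$ at a level $c$ and compute the variance of the bounded part. This gives $\delta_m\le2\bar{\mathbb P}^{\otimes2}[(g-c)_+]+O(c/\sqrt m)$. Therefore $\delta^*_n=\sup_{m\ge 2\vee(n/2)}\delta_m$ tends to $0$.

The average appearing in $\delta_m$ is the density of the symmetrization of $\pi\otimes\bar{\mathbb P}^{\otimes(m-2)}$. Keeping $k-1$ pairs fixed, we deduce that $\|\mathbb S_k[\pi]-\mathbb S_{k-1}[\pi]\|\le\delta_{n-2k+2}$. Thus

$$
\|\mathbb S_k[\pi]-\bar{\mathbb P}^{\otimes n}\|\le k\,\delta_n^*\qquad\text{for } k\le n/4.\tag{12}
$$

Now split the pairs in the definition of $\mathbb Q$ according to $B=B_s+B_a$. The numbers $K_s$ and $K_a$ of pairs of each type are independent Poisson variables, with means $\Lambda_s=\kappa_Tn(n-1)/N$ and $\Lambda-\Lambda_s$.

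The event $K_s+K_a>n/4$ has probability at most $4\Lambda/n$. Outside it, the conditional law of the block is singular with respect to $\bar{\mathbb P}^{\otimes n}$ if $K_s\ge1$, and it is $\mathbb S_{K_a}[\pi]$ if $K_s=0$. By (12), we can write

$$
\mathbb Q=e^{-\Lambda_s}\bar{\mathbb P}^{\otimes n}+R+\rho,\qquad R\ge0,\quad R\perp\bar{\mathbb P}^{\otimes n},\quad\|\rho\|\le\Lambda\big(\delta_n^*+8/n\big).
$$

Consequently $d(\mathbb Q,\bar{\mathbb P}^{\otimes n})=\|(\bar{\mathbb P}^{\otimes n}-\mathbb Q)_+\|$ differs from $1-e^{-\Lambda_s}$ by at most $\|\rho\|$. Replacing $n(n-1)$ by $n^2$ in $\Lambda_s$ costs at most $\kappa_Tn/N$. Together with proposition 3.2, this proves the inequality of the theorem, with $\varepsilon_T(n)=C(n^{-1/2}+\delta_n^*)$.

The first two limits follow at once. For the third, note that $\Delta_{N,n}(T)$ is nondecreasing in $n$. Its lower limit is therefore at least $1-e^{-\lambda\kappa_T}$ for every finite $\lambda$. ∎

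### 3.4 The value of the constant

Under (P), let $\eta_t^c$ be the restriction of $\eta_t$ to the complement of its atoms.

**Proposition 3.3** *Assume (P). Then*

$$
\kappa_T\ge\int_0^T\eta^c_t(U_t)\,dt.
$$

*Equality holds if, for all $0\le s<t\le T$,*

$$
P_{s,t}(x,\cdot)\ll\eta_t\qquad\text{for $\eta_s$-almost every } x.\tag{13}
$$

The measure $\eta_t$ is equivalent to $\eta_0P_{0,t}$, and hence to $\eta_sP_{s,t}$. So (13) holds on a countable discrete space, where $\kappa_T=0$. It also holds for a diffusion with positive transition densities. In that case (2) gives $\kappa_T=\log Z_T$, for every initial law.

**Proof:**

Let $B_1$ be the part of $B$ in which the link joins the two roots, is accepted, and transmits at its time $t$ a position which is not an atom of $\eta_t$. Before $t$ the roots are independent nonlinear processes. Hence $B_1(1)=2\int_0^T\eta^c_t(U_t)dt$, and $B_1$ is carried by

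$$
\big\{\exists\,t,\ \exists\,i\ne j:\ \omega^i_{t-}\ne\omega^i_t=\omega^j_t\ \text{ and }\ \eta_t(\{\omega^i_t\})=0\big\}.
$$

Conditioning on $\omega^i$ shows that this set is $\bar{\mathbb P}^{\otimes2}$-negligible. This proves the inequality.

Assume now (13). We have to show that $B-B_1\ll\bar{\mathbb P}^{\otimes2}$. The rejected links between the roots contribute at most $2uT\,\bar{\mathbb P}^{\otimes2}$, so we may leave them aside.

Fix a graph with two trees and one link, whose arrow times are distinct and positive. By induction on the arrows, the law of each line at each time $s$ is absolutely continuous with respect to $\eta_s$. Let $\mathcal A$ be the list of the times and targets of the arrows pointing to the roots. Let $\bar{\mathbb P}_{\mathcal A}$ be the law of the roots when the positions proposed by these arrows are replaced by independent variables of laws $\eta_t$.

Consider an arrow of $\mathcal A$, at time $t$.

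- Suppose that it comes from a line which is not a root. Let $s<t$ be the time of the preceding arrow of the graph, or $0$ if there is none, and let $x$ be the position of this line at time $s$. Given everything up to time $s$, and the motion of the roots up to the arrow, the proposal has law $P_{s,t}(x,\cdot)$. By (13) this law is a.s. absolutely continuous with respect to $\eta_t$.
- Suppose that it comes from the other root. We only retain the event that the proposal is an atom of $\eta_t$. Its conditional law is then a Dirac mass, again absolutely continuous with respect to $\eta_t$.

By induction along $\mathcal A$, the retained contribution of the graph is absolutely continuous with respect to $\bar{\mathbb P}_{\mathcal A}$.

Now $\bar{\mathbb P}^{\otimes2}$ is the average of $\bar{\mathbb P}_{\mathcal A}$ when $\mathcal A$ is a Poisson process of rate $u$ on $[0,T]\times\{1,2\}$. The image of $\mathbb Y(d\tau)\ell_\tau(dl)$ by $\mathcal A$ is absolutely continuous with respect to this Poisson law, since the link adds at most one point, at a time which has a density. Therefore every $\bar{\mathbb P}^{\otimes2}$-negligible set is negligible for $B-B_1$. ∎

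Without (13), remote common ancestors may remain visible, and $\kappa_T$ can be much larger than $\log Z_T$.

**Example 3.4:** Let $E=[0,1]$, let $X$ be motionless, and let $\eta_0$ be the Lebesgue measure. Take $U=u\mathbf 1_{[0,\epsilon]}$, with $\epsilon=e^{-uT}$. Then

$$
\kappa_T\ge\frac{e^{uT}}8-\frac12.
$$

To see this, let $\mathcal N=\{\omega^1_T=\omega^2_T\}$, a $\bar{\mathbb P}^{\otimes2}$-negligible set, and apply (8) with $n=2$. If no link joins the two trees, the roots are independent with atomless laws, so they do not charge $\mathcal N$. The graphs with at least two links have probability $O(N^{-2})$. Since $W\le1$,

$$
\limsup_{N\to\infty}N\,\mathbb P^{N,2}(\mathcal N)\le B(\mathcal N)\le2\kappa_T.
$$

Let $F_t$ be the number of particles in $[0,\epsilon]$ at time $t$. In probability, $F_0/N\to\epsilon$. Since $\Delta_{N,2}(T)\to0$, also $F_T/N\to p=\eta_T([0,\epsilon])=1/(2-\epsilon)$.

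These $F_T$ particles occupy at most $F_0$ sites. By the Cauchy-Schwarz inequality, at least $F_T^2/F_0-F_T$ ordered pairs of distinct particles coincide at time $T$. Exchangeability and Fatou's lemma give

$$
\liminf_{N\to\infty}N\,\mathbb P^{N,2}(\mathcal N)\ge p^2/\epsilon-p\ge e^{uT}/4-1,
$$

which proves the claim.

## 4 Dependence on the horizon

The interaction graph ignores whether an arrow changes anything, and this is why $B(1)$ grows like $e^{2uT}$. A different argument gives the right dependence on $T$.

**Theorem 4.1** *For all $1\le n\le N$ and $T>0$,*

$$
\Delta_{N,n}(T)\le500\,(e^{uT}-1)\,\frac{n^2}N.\tag{14}
$$

*Under (S) we also have, with a universal constant $C_0$,*

$$
\Delta_{N,n}(T)\le C_0\,(1+\alpha)^2e^\alpha\;uT\,\frac{n^2}N.\tag{15}
$$

Both orders are optimal. Brownian motion with $U\equiv u$ has $\kappa_T=uT$. Together with example 3.4, this shows that the supremum of $\kappa_T$ over the models with $U\le u$ is at least a universal multiple of $e^{uT}-1$. As for (15), assume (S) and (P), with $\eta_t$ atomless for $t>0$ and $\inf U>0$. Then lemma 2.1 shows that $\Delta_{N,n}(T)$ lies between two constant multiples of $\min(1,n^2T/N)$, for all $2\le n\le N$ and $T>0$.

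Under (M), the profile itself is uniform in the horizon.

**Theorem 4.2** *Assume (P) and (M), and suppose that $\eta_t$ has no atom for $t>0$. There is a sequence $\varepsilon(n)$ tending to $0$, which depends only on $u$ and $(c_h)$, such that for all $1\le n\le N$ and $T\ge1$,*

$$
\Big|\Delta_{N,n}(T)-\big(1-Z_T^{-n^2/N}\big)\Big|\le\varepsilon(n)\,\frac{n^2T}N.
$$

*If moreover $\inf U>0$, the left-hand side tends to $0$ as $n\to\infty$, uniformly in $N\ge n$ and $T\ge1$.*

The inequality applies for instance to Brownian motion on a compact connected Riemannian manifold, with any initial law and any bounded measurable $U\ge0$. Both theorems come from one identity, proposition 4.3 below.

### 4.1 An interpolation

Assume $n\le N/2$, and put $N'=N-n$ and $\theta=N'/N$. We work with the system $\tilde\xi$. Selections with $i=j$ do not change its law. We drop them for the tagged particles and keep them for the others.

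Let $\Pi$ be the point process of the triples $(t,i,w)$ such that the tagged particle $i$ receives the path $w$ at time $t\in\,]0,T]$. Fix a measurable function $F$ of the tagged trajectories, with values in $[0,1]$. It can be written $f(\Pi)$, where the random function $f$ depends only on the $n$ initial paths.

For a flow $\mu=(\mu_t)_{r\le t\le T}$ of signed measures on $E$, define

$$
\nu_r(\mu)(dt,\{i\},dw)=\theta\,\mathbf 1_{]r,T]}(t)\,dt\int\mu_t(dy)\,U_t(y)\,\mathbb P_{t,y}(dw),\qquad i\le n.
$$

Then $\|\nu_r(\mu)\|\le nu\int_r^T\|\mu_t\|dt$. We use this only with explicit measurable majorants of $\|\mu_t\|$.

If $\Pi$ is replaced by an independent Poisson process of intensity $\nu_0(\eta)$, the tagged trajectories have a product law $\bar{\mathbb P}_\theta^{\otimes n}$. With $\theta$ replaced by $1$, this law would be $\bar{\mathbb P}^{\otimes n}$. Differentiating in the parameter $\theta\in[1/2,1]$, we get from lemma 2.2

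$$
d(\bar{\mathbb P}_\theta^{\otimes n},\bar{\mathbb P}^{\otimes n})\le\frac nN\min\big(nuT,\sqrt{2nuT}\big).\tag{16}
$$

To compare $\tilde{\mathbb P}$ with $\bar{\mathbb P}_\theta^{\otimes n}$, we keep $\Pi$ up to a time $r$. After $r$ we use a Poisson process whose intensity is a prediction of the untagged population. The obvious prediction $\sum_{j>n}Q_{r,t}(\tilde\xi^j_r,\cdot)$ has a martingale part due to the motion, whose bracket is not available in our setting. So we let the prediction look ahead along the current paths.

Fix a subdivision $0=s_0<\dots<s_m=T$. For $s_k\le r<s_{k+1}$, put $\sigma=s_{k+1}$. For a path $w$ and $r\le t\le T$, set

$$
G_{r,t}(w)=Q_{\sigma\wedge t,t}(w_{\sigma\wedge t},\cdot)+\int_r^{\sigma\wedge t}U_v(w_v)\,Q_{v,t}(w_v,\cdot)\,dv.\tag{17}
$$

The mass of this measure lies in $[1,e^{u(t-r)}]$. The Markov property and the identity $e^{\int_r^tU}=e^{\int_{\sigma\wedge t}^tU}+\int_r^{\sigma\wedge t}U_ve^{\int_v^tU}dv$ give

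$$
\int G_{r,t}(w)\,\mathbb P_{r,x}(dw)=Q_{r,t}(x,\cdot).\tag{18}
$$

Let $\mathcal G_r$ be the convex set of all mixtures of the flows $G_r(w)=(G_{r,t}(w))_{r\le t\le T}$. With $w^j$ the path followed by particle $j$ at time $r$, we write

$$
U^j_r=U_r(\tilde\xi^j_r),\qquad Q^j_r=\big(Q_{r,t}(\tilde\xi^j_r,\cdot)\big)_t,\qquad G^j_r=G_r(w^j),\qquad\Gamma_r=\sum_{j>n}G^j_r.
$$

Both $Q^j_r$ and $G^j_r$ belong to $\mathcal G_r$. For a flow $\Gamma$ of positive measures, normalized at each time into $\hat\Gamma$, put

$$
H_r(\Gamma)=\Psi_{f_r}\big(\nu_r(\hat\Gamma)\big),\qquad f_r=f(\Pi_{|[0,r]}+\cdot).
$$

The first two derivatives of $H_r$ in a direction $\Xi$ are

$$
H_r'(\Gamma)[\Xi]=\Psi'[\nu_r(\dot\mu)],\qquad H_r''(\Gamma)[\Xi]=\Psi''[\nu_r(\dot\mu),\nu_r(\dot\mu)]-2\Psi'[\nu_r(a\dot\mu)],\tag{19}
$$

where the derivatives of $\Psi=\Psi_{f_r}$ are taken at $\nu_r(\hat\Gamma)$, and

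$$
\dot\mu_t=\frac{\Xi_t-\Xi_t(1)\hat\Gamma_t}{\Gamma_t(1)},\qquad a_t=\frac{\Xi_t(1)}{\Gamma_t(1)}.
$$

In particular $H_r'(\Gamma)[\Gamma]=0$.

When $\Gamma$ is a sum of $N'$ elements of $\mathcal G_r$, one of which is $G'$, and when $G\in\mathcal G_r$, we denote the Taylor remainder by

$$
\mathcal R_r(\Gamma;G,G')=H_r(\Gamma+G-G')-H_r(\Gamma)-H_r'(\Gamma)[G-G'].
$$

The whole segment from $\Gamma$ to $\Gamma+G-G'$ then lies in $N'\mathcal G_r$.

**Proposition 4.3** *We have $\tilde{\mathbb P}(F)-\bar{\mathbb P}_\theta^{\otimes n}(F)=I_1+I_2+I_3$, where*

$$
\begin{aligned}
I_1&=\int_0^T\mathbb E\Big[\theta\sum_{j\le n}U^j_r\,H_r'(\Gamma_r)[Q^j_r]-\frac nN\sum_{j>n}U^j_r\,H_r'(\Gamma_r)[Q^j_r]\Big]dr,\\
I_2&=\frac1N\sum_{i>n}\sum_{j\le N}\int_0^T\mathbb E\Big[U^j_r\int\mathcal R_r\big(\Gamma_r;G_r(w),G^i_r\big)\,\mathbb P_{r,\tilde\xi^j_r}(dw)\Big]dr,\\
I_3&=\sum_{0\le k<m}\ \sum_{j>n}\mathbb E\Big[\mathcal R_{s_k}\Big(\sum_{n<i<j}G^i_{s_k}+\sum_{i\ge j}Q^i_{s_k}\,;\,G^j_{s_k},\,Q^j_{s_k}\Big)\Big].
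\end{aligned}
$$

*In the term $k=0$ of $I_3$, each $Q^i_0$ stands for the flow $(\eta_0Q_{0,t})_t$.*

**Proof:**

We reveal the whole path of a tagged particle as soon as it is drawn. We reveal the path of an untagged particle only up to the end of the current interval of the subdivision. By the Markov property, this amounts to redrawing the untagged paths at each $s_k$ from their current positions.

The process $V_r=H_r(\Gamma_r)$ is adapted to the resulting filtration, and $V_{T-}=f(\Pi)$ a.s. On $]s_k,s_{k+1}[$ the revealed data change only at the selection times, whose rates are bounded.

Between two selections, $r\mapsto\nu_r(\hat\Gamma_r)$ is the time integral of a bounded signed kernel, by (17). Since $\Psi$ has a bounded second derivative, the chain rule applies in integrated form. The derivative of $V$ is the sum of two terms.

The first comes from the lower limit $r$ in $\nu_r$. At $t=r$, the flow $\theta\hat\Gamma_r$ equals $\frac1N\sum_{j>n}\delta_{\tilde\xi^j_r}$. By lemma 2.2 this term is

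$$
-\frac1N\sum_{i\le n}\sum_{j>n}U^j_r\int\Psi_{D_{(r,i,w)}f_r}\big(\nu_r(\hat\Gamma_r)\big)\,\mathbb P_{r,\tilde\xi^j_r}(dw).
$$

It cancels exactly with the compensator of the jumps of $V$ due to the selections of tagged particles.

The second comes from the lower limit $r$ in (17). It equals $-\sum_{j>n}U^j_rH'_r(\Gamma_r)[Q^j_r]$.

An untagged particle $i$ receives a path $w$ from particle $j$ at rate $N^{-1}U^j_r\,\mathbb P_{r,\tilde\xi^j_r}(dw)$. Then $\Gamma_r$ changes by $G_r(w)-G^i_r$. By (18) and $H_r'(\Gamma_r)[\Gamma_r]=0$, the linear part of the corresponding compensator has density

$$
\frac1N\sum_{i>n}\sum_{j\le N}U^j_r\,H_r'(\Gamma_r)[Q^j_r-G^i_r]=\theta\sum_{j\le N}U^j_r\,H_r'(\Gamma_r)[Q^j_r].
$$

Added to the second term above, this gives $I_1$. The remainders give $I_2$.

It remains to treat the times $s_k$. For $k\ge1$, (17) gives $V_{s_k-}=H_{s_k}(\sum_{j>n}Q^j_{s_k})$ a.s. Define $V_{0-}$ by the same formula, with the stated convention. Then $\mathbb E[V_{0-}]=\bar{\mathbb P}_\theta^{\otimes n}(F)$.

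Condition on the data revealed before $s_k$, which for $k=0$ are the tagged initial paths. The flows $G^j_{s_k}$, $j>n$, are then independent, with means $Q^j_{s_k}$. Replace the $Q^j_{s_k}$ by the $G^j_{s_k}$ one at a time, as in Lindeberg's method. The linear terms have mean zero, and the remainders give $I_3$. ∎

To estimate these terms, choose measurable functions $q_{r,t}$ and $b_{r,t}$ such that, for all $G,G'\in\mathcal G_r$,

$$
G_t(1)\le q_{r,t}\,G'_t(1),\qquad d(\hat G_t,\hat G'_t)\le b_{r,t}.
$$

One can always take $q_{r,t}=e^{u(t-r)}$ and $b_{r,t}=1$.

For $t\ge\sigma$ we have $G_t=G_\sigma Q_{\sigma,t}$, so $\hat G_t$ is a mixture of the measures $\hat Q_{\sigma,t}(x,\cdot)$. Hence under (S), if the mesh of the subdivision is at most $h$, inequality (3) allows the choice

$$
q_{r,t}=e^{uh+\alpha},\qquad b_{r,t}=\mathbf 1_{\{t\le\sigma\}}+\beta(t-\sigma)\mathbf 1_{\{t>\sigma\}}.\tag{20}
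$$

Let $\Gamma\in N'\mathcal G_r$ and $\Xi=G-G'$. Then

$$
\dot\mu_t=\frac{G_t(1)}{\Gamma_t(1)}(\hat G_t-\hat\Gamma_t)-\frac{G'_t(1)}{\Gamma_t(1)}(\hat G'_t-\hat\Gamma_t),\tag{21}
$$

so that

$$
\|\dot\mu_t\|\le2b_{r,t}\,p_t,\qquad|a_t|\le p_t,\qquad\text{where }\ p_t=\frac{G_t(1)+G'_t(1)}{\Gamma_t(1)}\le\frac{2q_{r,t}}{N'}.\tag{22}
$$

The same holds for $\Xi=G$, without the terms in $G'$, and then $p_t\le q_{r,t}/N'$.

### 4.2 Proof of theorem 4.1

Put

$$
J(r)=u\int_r^Tb_{r,t}\,q_{r,t}\Big(1+u\int_t^Tb_{r,t'}\,dt'\Big)dt.
$$

It is essential for (14) that $q$ appears here only to the first power.

**Lemma 4.4** *If $N'\ge2n\sup q_{r,t}$, then*

$$
\Delta_{N,n}(T)\le\frac{100\,n^2}{N'}\Big(u\int_0^TJ(r)\,dr+\sum_{0\le k<m}J(s_k)\Big)+\frac{2uTn^2}N.
$$

**Proof:**

By (6), (19) and (22), we have $|H_r'(\Gamma_r)[Q^j_r]|\le2nJ(r)/N'$. Hence $|I_1|\le(4n^2/N')\,u\int_0^TJ(r)dr$.

Consider a remainder $\mathcal R_r(\Gamma;G,G')$, and let $\bar p_t$ be the value of $p_t$ at $\Gamma$. Along the segment, the mass at time $t$ is at least $\Gamma_t(1)-G'_t(1)\ge\Gamma_t(1)/2$. So $p_t\le\min(2q_{r,t}/N',\,2\bar p_t)$ along the segment. Again by (6), (19) and (22),

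$$
|H_r''|\le16n^2u^2\iint_{r<t<t'<T}b_{r,t}\,p_t\,b_{r,t'}\,p_{t'}\,dt\,dt'+4nu\int_r^Tb_{r,t}\,p_t^2\,dt.
$$

In each term we bound one factor $p_t$ by $2q_{r,t}/N'$, and the remaining factor by twice $\bar p$. This gives

$$
|\mathcal R_r(\Gamma;G,G')|\le\frac{32n^2}{N'}\,u\int_r^Tb_{r,t}\,q_{r,t}\Big(\bar p_t+u\int_t^Tb_{r,t'}\,\bar p_{t'}\,dt'\Big)dt.\tag{23}
$$

We now average $\bar p_t$ over the particles. Let $Y$ be a sum of $N'$ independent variables with values in $[c,qc]$, where $c>0$ and $q\le N'/2$, and let $y=\mathbb E[Y]$. We have $\mathrm{Var}(Y)\le qcy$ and $Y\ge N'c$. The identity

$$
\frac yY=1+\frac{y-Y}y+\frac{(y-Y)^2}{yY}
$$

therefore gives

$$
\mathbb E[y/Y]\le1+q/N'\le3/2.\tag{24}
$$

In $I_2$, bound $U^j_r$ by $u$. Given $\tilde\xi_r$, the flows $G^j_r$, $j>n$, are independent with means $Q^j_r$, by the Markov property at time $r$ and (18). Taking all masses at time $t$, and integrating in $w$, we get

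$$
\frac1N\sum_{i>n}\sum_{j\le N}\mathbb E[\bar p_t]=1+\theta\sum_{j\le N}\mathbb E\Big[\frac{Q^j_{r,t}(1)}{\Gamma_{r,t}(1)}\Big]\le1+\frac{nq_{r,t}}{N'}+\frac32\le3.
$$

Here (24) was used for the sum over $j>n$.

In $I_3$, fix $k$ and condition on the data revealed before $s_k$. The flow $G^j_{s_k}$ is independent of the first argument of its remainder, and that argument has mean $\sum_{i>n}Q^i_{s_k}$. By (24), the conditional mean of $\bar p_t$ is at most $3Q^j_{s_k,t}(1)/\sum_{i>n}Q^i_{s_k,t}(1)$. So $\sum_{j>n}\mathbb E[\bar p_t]\le3$.

Inserting these bounds in (23), we obtain

$$
|I_2|\le\frac{96n^2}{N'}\,u\int_0^TJ(r)\,dr,\qquad|I_3|\le\frac{96n^2}{N'}\sum_{0\le k<m}J(s_k).
$$

Since $F$ is arbitrary, this bounds $d(\tilde{\mathbb P},\bar{\mathbb P}_\theta^{\otimes n})$. Lemma 2.1 and (16) account for the term $2uTn^2/N$. ∎

We can now prove (14). By (5) we may assume $N>500n$. Since $\Delta_{N,n}(T)\le1$, we may also assume $N>500n^2(e^{uT}-1)$. Then $N'\ge0.9N\ge2ne^{uT}$.

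Take $m=1$, $q_{r,t}=e^{u(t-r)}$ and $b_{r,t}=1$. With $x=u(T-r)$,

$$
J(r)=\int_0^xe^y(1+x-y)\,dy\le2(e^x-1).
$$

So $u\int_0^TJ(r)dr+J(0)\le4(e^{uT}-1)$. Lemma 4.4 gives (14), because $400/0.9+2\le500$.

For (15), inequality (5) lets us assume $N>3ne^{1+\alpha}$. Take $m=\lceil uT\rceil$ equal intervals, and the choice (20) with $h=1/u$. Then lemma 4.4 applies, and $u\int_r^Tb_{r,t}dt\le\min(uT,1+\alpha)$. Hence

$$
u\int_0^TJ(r)\,dr+\sum_{0\le k<m}J(s_k)\le(uT+m)\,e^{1+\alpha}(2+\alpha)\min(uT,1+\alpha)\le3uT\,e^{1+\alpha}(2+\alpha)(1+\alpha).
$$

This proves (15). ∎

### 4.3 Proof of theorem 4.2

Here $C$ denotes constants which depend only on $u$ and $c_1$. If $N<2n$, the inequality is trivial as soon as $\varepsilon(n)\ge2/n$. So we assume $n\le N/2$.

Fix $0<h\le1$ and take $m=\lceil T/h\rceil\le2T/h$ equal intervals. Since (M) implies (S), we can use (20). Then $p_t\le C/N$ and $\int_r^Tb_{r,t}dt\le C$.

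In (19), split $\rho=\nu_r(\dot\mu)$ into its restriction $\rho_1$ to the times $t\le r+2h$ and the rest $\rho_2$. By (22),

$$
\|\rho\|\le Cn/N,\qquad\|\rho_1\|\le Cnh/N,\qquad\|\nu_r(a\dot\mu)\|\le Cn/N^2.
$$

For $t>r+2h$ we have $t\ge\sigma+h$. So (4) gives $\hat G_t\le C_h\hat\Gamma_t$ for all $G\in\mathcal G_r$ and $\Gamma\in N'\mathcal G_r$. By (21), it follows that

$$
|\rho_2|\le\frac{CC_h}N\,\nu_r(\hat\Gamma).
$$

We apply (6) to $\rho_1$ and (7) to $\rho_2$, using $\Psi''[\rho,\rho]=\Psi''[\rho_1,\rho_1]+\Psi''[\rho_2,\rho+\rho_1]$. With $\zeta=\sqrt{C_h/n}\ge n^{-1/2}$, this yields

$$
|H_r'(\Gamma_r)[Q^j_r]|\le C\,\frac nN\,(h+\zeta),\qquad|\mathcal R_r|\le C\,\frac{n^2}{N^2}\,(h^2+\zeta).
$$

The total weights of these quantities in $I_1$, $I_2$ and $I_3$ are at most $2nuT$, $NuT$ and $2NT/h$ respectively. By proposition 4.3 and (16), and since $T\ge1$,

$$
d(\tilde{\mathbb P},\bar{\mathbb P}^{\otimes n})\le C\Big(h+\frac\zeta h\Big)\frac{n^2T}N.\tag{25}
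$$

Thus the internal selections alone are responsible for the leading term.

Under $\bar{\mathbb P}^{\otimes n}$, the variable $A$ is a sum of $n$ independent terms with values in $[0,nuT/N]$. By (2) its mean is $n(n-1)N^{-1}\log Z_T$. Hence

$$
\bar{\mathbb P}^{\otimes n}\Big[\Big|A-\frac{n^2}N\log Z_T\Big|\Big]\le\frac{2uTn^{3/2}}N.
$$

Together with (25), this gives

$$
\big\|e^{-A}\tilde{\mathbb P}-Z_T^{-n^2/N}\,\bar{\mathbb P}^{\otimes n}\big\|\le C\Big(h+\frac\zeta h\Big)\frac{n^2T}N.
$$

The identity of lemma 2.1 now proves the inequality of the theorem, with

$$
\varepsilon(n)=C\inf_{0<h\le1}\Big(h+\frac1h\sqrt{\frac{C_h}n}\Big),
$$

which tends to $0$.

Finally assume $\inf U>0$, and let $L>0$ and $n\ge2$. If $n^2T/N\le L$, the error is at most $L\varepsilon(n)$. Otherwise, by lemma 2.1 and (2), both $\Delta_{N,n}(T)$ and $1-Z_T^{-n^2/N}$ lie in $[1-e^{-L\inf U/2},1]$. Letting $n$ and then $L$ tend to infinity gives the uniform convergence. ∎

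**Remark 4.5:** The numerical factors in theorem 4.1 have not been optimized; for large blocks the exact coefficient of $n^2/N$ is $\kappa_T$. When $\kappa_T=0$, theorem 3.1 shows that the distance is $o(n^2/N)$ as $n\to\infty$, but it does not determine its true order.
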